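# THE COMPLEXITY OF k-SINGLE LINKAGE CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Summary.**

Křivánek's $k$-single linkages build a hierarchy on $n$ points from a minimum spanning tree whose edges are reweighted by the $k$-th maximal or $k$-th minimal distance in their cuts. For instances given by a distance matrix we prove unconditional lower bounds in algebraic computation trees and randomized linear decision trees. For the $k$-th maximal distance, his three strategies have three different complexities: $\Theta(n^2\log(2+k/n))$ for the global one ($k\le n^2/200$), and $\Theta(n^2+nk\log k)$ and $\Theta(n^2\log(k+1))$ for the local divisive and local agglomerative ones ($k\le n/10$). The same lower bounds hold for the $k$-th minimal distance, where we match the first and the third. The median linkage has complexity $\Theta(n^2\log n)$ under all three strategies.

## I. Introduction and background

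Many hierarchical clustering methods can be carried out in time proportional to the size of the distance matrix. Day and Edelsbrunner [3] implemented the agglomerative scheme in $O(n^2\log n)$ time. Eppstein [6] removed the logarithm whenever a between-cluster dissimilarity can be updated in constant time. Quadratic time has recently been reached for Chamfer linkage as well [8], while for agglomeration by quantiles $O(n^2\log n)$ time suffices [4]. Conditional lower bounds such as those of [1] concern points given by coordinates and do not exceed $n^2$.

In order to obtain connected admissible hierarchies, Křivánek [12] proposed linkages controlled by a minimum spanning tree. We ask for which of them quadratic time is possible.

Let us fix the definitions. Let $X$ be a set of $n$ points with a metric $\sigma$, and let $T$ be a minimum spanning tree of $X$. Every cluster spans a subtree of $T$. Each edge of $T$ has a *cut*, which is a set of pairs of points, and its *weight* is a statistic of the distances in the cut. There are three strategies.

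(i) *Global.* The cut of $e$ consists of the pairs separated in $T-e$. Edges are deleted in the order of decreasing weight, and each deletion divides a cluster.

(ii) *Local divisive.* The cut of $e$ contains only the separated pairs inside the current cluster of $e$. Each step deletes an edge of maximum current weight.

(iii) *Local agglomerative.* We start from singletons. The cut of an edge joining clusters $A,B$ is $A\times B$. Each step merges the two clusters joined by an edge of minimum current weight.

For a cut of $m$ pairs, the *$k$-max* and *$k$-min* linkages take the $\min(k,m)$-th greatest and smallest distance, respectively. These are the two forms of the $k$-single linkage; the use of the $k$-th shortest link goes back to Sneath [15]. The *median* linkage takes the $\lceil m/2\rceil$-th smallest distance. The *midrange* linkage takes the minimum plus the maximum. For a given strategy and statistic we study the following problem.

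INSTANCE : The matrix of $\sigma$;

OUTPUT : The set of clusters produced by the linkage, with ties broken arbitrarily.

The bounds stated in [12] do not display the dependence on $k$. They are $O(n^2)$ for the local agglomerative $k$-single and median linkages [12, Theorem 5], $\Theta(n^2)$ for the global $k$-single reweighting [12, Theorem 7], and $O(n^3)$ for the local divisive $k$-single linkage [12, Theorem 8]. We know of no published superquadratic lower bound for these linkages. Our results are as follows.

| strategy | $k$-max | $k$-min | median |
|---|---|---|---|
| global, $k\le n^2/200$ | $\Theta(n^2\log(2+k/n))$ | $\Theta(n^2\log(2+k/n))$ | $\Theta(n^2\log n)$ |
| local divisive, $k\le n/10$ | $\Theta(n^2+nk\log k)$ | $\Omega(n^2+nk\log k)$, $O(n^2\log(k+1))$ | $\Theta(n^2\log n)$ |
| local agglomerative, $k\le n/10$ | $\Theta(n^2\log(k+1))$ | $\Theta(n^2\log(k+1))$ | $\Theta(n^2\log n)$ |

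Within these ranges, the $k$-max linkage therefore admits quadratic time exactly when $k=O(n)$, $k=O(n/\log n)$ and $k=O(1)$, respectively. In particular, in our models [12, Theorem 5] fails for unbounded $k$ and for the median.

The lower bounds hold in two models. An *algebraic computation tree* is deterministic and uses real constants, the operations $+,-,\times,/$ and sign tests. A *randomized linear decision tree* tests signs of affine functions of the input and errs with probability at most $1/3$. Every algorithm is also charged $n^2$ for reading its input, and $n$ is supposed to be large. The upper bounds are worst-case times of deterministic algorithms which, except for the midrange, only compare distances.

## II. The dominance problem

A hierarchy is described by $O(n\log n)$ bits, so counting outputs is of no use. Instead we force the linkage to verify many order statistics, as in multiple selection [5]. Let $x_{(i)}$ denote the $i$-th smallest number of a block of numbers. The problem **DOM** has parameters $b,g,s$.

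INSTANCE : $N=bgs$ distinct reals from $(0,g+1)$, arranged in $b$ blocks of size $gs$;

OUTPUT : YES if $x_{((j-1)s+1)}>j$ for every block and every $j=1,\dots,g$; NO if $x_{((j-1)s+1)}<j$ for some block and some $j$.

For $s=1$ we also use the *mirror* problem, in which both inequalities are reversed. It is equivalent to **DOM** by the substitution $x\mapsto g+1-x$.

LEMMA 1. *In both models **DOM** requires depth $\Omega(N\log g)-O(N)$.*

Proof. A *pattern* is a vector $\pi\in\{1,\dots,g\}^N$ each block of which contains each value $s$ times. There are at least $(g!)^{bs}\ge(g/e)^N$ patterns, and all have the same coordinate sum $S$.

Consider an algebraic computation tree. We add $O(N)$ operations which reject unless $x\in(0,g+1)^N$ and $\sum x_i<S+1/2$, and we test every divisor before dividing. Each test concerns a rational function of $x$. We omit the tests whose function vanishes identically, and reject whenever another test gives zero. The accepted set $W$ is now open.

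Vectors with distinct coordinates are dense, so no point of $W$ satisfies an inequality $x_{((j-1)s+1)}<j$. Thus every $x\in W$ is coordinatewise at least some pattern $\pi$. By the sum test it lies in the cube $\pi+[0,1/2]^N$. These closed cubes are pairwise disjoint. Each of them meets $W$, since a generic point of $\pi+(0,\frac1{2N})^N$ is accepted. Hence $W$ has at least $(g/e)^N$ connected components. By Ben-Or's theorem [2], a subset of $\mathbb R^N$ accepted in depth $D$ has $2^{O(D+N)}$ components. The first bound follows.

For randomized trees we use infinitesimal perturbations in the manner of [9]. Given $\pi$, put $x=\pi+(\eta,\eta^2,\dots,\eta^N)$, and obtain $x^i$ by changing $\eta^i$ to $-\eta^i$. For small $\eta>0$ the answer is YES on $x$ and NO on $x^i$. In each deterministic tree the paths of these inputs stabilize as $\eta\to0$. By bounded convergence the limit paths differ with probability at least $1/3$. So some deterministic tree, of depth at most $D$, separates $x$ from $x^i$ for a third of all pairs $(\pi,i)$. Then at least a fifth of the patterns have $N/6$ or more separated indices $i$.

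A test separating $x$ from $x^i$ vanishes at $\pi$, and the first variable occurring in it is the $i$-th one. For each of these patterns, the path of $x$ therefore contains at least $N/6$ independent linear equations satisfied by $\pi$. There are at most $3^D2^D$ choices of a path and a subset of its tests. Each such system has at most $g^{5N/6}$ solutions in $\{1,\dots,g\}^N$. Thus $6^Dg^{5N/6}\ge\frac15(g/e)^N$. □

We shall describe instances by *labels* of pairs. Put $M=n$. Edges of the intended tree $T$ have label $-2M$ and other pairs have labels in $[-M,M]$, unless stated otherwise. Some instances have a *core*. This is a set of points spanned in $T$ by a star, whose centre is called the *hub*. Tree edges inside the core have label $-4M$, and its other pairs have label $-3M$. In all cases $T$ is the unique minimum spanning tree.

The distance of a pair is its label plus $9M$. This gives a metric, and the shift does not affect the hierarchy. Each reduction writes the matrix in $O(n^2)$ operations, using only constants and affine functions of single inputs. It reads the answer from the hierarchy alone. By Lemma 1 it therefore yields the lower bound $\Omega(n^2+N\log g)$.

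## III. Lower bounds for k-single and median linkages

For the local strategies we use two kinds of special points. *Clocks* are processed one after another and have prescribed weights. *Watchers* carry the input of **DOM**. Each clock changes the order statistic which a watcher presents to the next clock. The answer is YES precisely when no watcher overtakes a clock. For $k\le3$ the bounds below are trivial, so let $k\ge4$.

THEOREM 1. *For $k\le n/10$ the local agglomerative $k$-max and $k$-min linkages require $\Omega(n^2\log(k+1))$ time.*

Proof. Put $g=k-1$, $s=1$, $B=\lfloor n/(4g)\rfloor$ and $\tau=Bg$. Write $t\in\{1,\dots,\tau\}$ as $t=\beta g+j$ with $1\le j\le g$, and put $z_t=\beta(g+1)+j$. This sequence increases.

We treat $k$-max first. There are clocks $c_1,\dots,c_\tau$ and $\lfloor n/4\rfloor$ watchers. The remaining points form the core, which contains points $a_1,\dots,a_k$ other than the hub. The tree $T$ is a star centred at the hub. The clock $c_t$ has label $z_t$ to every core point except the hub.

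Split the sequence $a_1,\dots,a_g,c_1,\dots,c_\tau$ into consecutive groups of $g$ points, numbered $0,\dots,B$. Each watcher owns $B$ input blocks, numbered from $0$. Its labels to group $\beta<B$ are the numbers of its block $\beta$, increased by $\beta(g+1)$. Its labels to group $B$ and to $a_k$ are $M$. All remaining labels are $-M$. Note that $N=\Theta(n^2)$.

The core is agglomerated first. Suppose it has then absorbed exactly $c_1,\dots,c_{t-1}$, where $t=\beta g+j$. The edge of a remaining clock $c_u$ has weight $z_u$, so $c_t$ is the lightest clock. The cut of a watcher contains its whole block $\beta$ and exactly $j$ greater labels, namely $j-1$ from group $\beta+1$ and one from $a_k$. Its weight is therefore $\beta(g+1)+x_{(j)}$. If $x_{(j)}>j$ for all watchers, then $c_t$ is absorbed next. If $x_{(j)}<j$ for some watcher, then a watcher is absorbed next. Hence the answer is YES if and only if the set of all non-watchers is a cluster.

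For $k$-min we negate all labels from $[-M,M]$. The labels between watchers and $a_k$ are then reset to $M$, because the tree edge of a watcher takes over their role. The clocks are now attached by a path from the hub through $c_1,\dots,c_\tau$. Each clock gets a pendant *twin*, joined to it with label $-4M$ and having label $M$ to all other points. The twins are taken out of the core, which retains at least $n/4>k$ points.

The core and the clock–twin pairs are formed first. An edge between two such pairs has weight $M$. After $t-1$ pairs have been absorbed, the edge to the next pair has weight $-z_t$, and a watcher has weight $-\beta(g+1)-x_{(j)}$. The same criterion now solves the mirror problem. □

In a divisive process the cut of a clock includes its pairs with the watchers. For this reason we let a clock serve only about $k$ watchers.

THEOREM 2. *For $k\le n/10$ the local divisive $k$-max and $k$-min linkages require $\Omega(n^2+nk\log k)$ time.*

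Proof. Let $T$ be a star. Every division removes one leaf, and the hierarchy determines the order of removal. We identify a leaf with its edge. Among the leaves we choose $\lfloor(n-1)/(4k)\rfloor$ disjoint gadgets. A gadget has clocks $c_1,\dots,c_g$, some auxiliary points, and $g$ watchers owning one block each. Here $s=1$ and $g=\Theta(k)$, so $N=\Theta(nk)$.

For $k$-max put $g=k-1$ and take auxiliary points $d_1,\dots,d_{2g}$. Inside a gadget, every watcher has label $M$ to all clocks, and its labels to $d_1,\dots,d_g$ are the numbers of its block. The pair $c_jd_{g+j}$ has label $g+1-j$. All remaining labels are $-M$.

An auxiliary point has fewer than $k$ labels above $-M$, so its weight is always negative. Suppose that exactly $c_1,\dots,c_{j-1}$ have left the gadget. A remaining clock $c_u$ has $k-1$ labels $M$ and weight $g+1-u$. A watcher has $k-j$ labels $M$ and weight $x_{(g+1-j)}$.

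For $k$-min put $g=k-3$ and take auxiliary points $d_1,\dots,d_k$. Inside a gadget the label $-M$ is given to all pairs of auxiliary points, all watcher–clock pairs, the pairs $c_jc_{j+1}$ and $c_gd_k$, and the pairs joining the watchers to $d_k$. The labels of a watcher to $d_1,\dots,d_g$ are the numbers of its block. The pair $c_jd_j$ has label $j$. All remaining labels are $M$.

Suppose again that exactly $c_1,\dots,c_{j-1}$ have left the gadget. Counting tree edges, the auxiliary points and the clocks after $c_j$ have at least $k$ negative labels each. The clock $c_j$ has $k-1$ negative labels and weight $j$. A watcher has $k-j$ negative labels and weight $x_{(j)}$.

In both cases removals outside the gadget do not affect these statements. The next point to leave the gadget is $c_j$ or a watcher, whichever is heavier. So the mirror problem has answer YES if and only if in every gadget all clocks leave before any watcher. □

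In the global strategy the weights never change. The position along a path of $T$ replaces time.

THEOREM 3. *For $k\le n^2/200$ the global $k$-max and $k$-min linkages require $\Omega(n^2\log(2+k/n))$ time.*

Proof. We may assume $k\ge n$, and we treat $k$-min first. Put $s=\lfloor n/11\rfloor$ and write $k-3=gs+\rho$ with $0\le\rho<s$. Then $g=\Theta(k/n)$ and $g\le s$. Put $b=\lfloor2s/g\rfloor-1$ and $\tau=(b+1)g\le2s$. We have $N=\Theta(n^2)$.

The tree contains a path $u_1,v_1,\dots,u_\tau,v_\tau,u_{\tau+1}$ with edges $e_t=u_tv_t$ and $f_t=v_tu_{t+1}$. Each path vertex $y$ has a pendant twin $y'$. The remaining points, at least $2s$ in number, are leaves attached to $u_{\tau+1}$. Let $Q$ consist of $s$ of them.

By *row $t$* we mean the pairs between $u_t$ and $Q$. The cuts of $e_t$ and $f_t$ contain exactly the rows $1,\dots,t$. The *private* pairs of a path edge $yw$ are the four pairs in $\{y,y'\}\times\{w,w'\}$. They lie in the cut of no other path edge. We assign the labels as follows.

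(i) For $0\le\beta<b$, rows $\beta g+1,\dots,\beta g+g$ carry block $\beta$, decreased by $\beta(g+1)$. The last $g$ rows have labels $-M$.

(ii) Exactly $\rho$ pairs between $u_1'$ and $Q$ have label $-M$.

(iii) The private labels of $e_t$ are $-2M,-M,M,M$. Those of $f_t$ are $-2M,z_t,z_t,M$.

(iv) All remaining labels are $M$.

Here $z_t=0$ for $t\le g$. For $t=(\beta+1)g+i$ with $1\le i\le g$, we put $j=g+1-i$ and $z_t=j-\beta(g+1)$.

For such $t$, the cut of $e_t$ contains block $\beta$ and exactly $2+\rho+is$ labels below it. Since $k-2-\rho-is=(j-1)s+1$, the weight of $e_t$ is
$$w_t=x_{((j-1)s+1)}-\beta(g+1).$$
Apart from labels $M$, the cut of $f_t$ differs from that of $e_t$ by losing one label $-M$ and gaining two labels $z_t$. Recall that the input numbers are distinct. If $w_t>z_t$, the cut of $f_t$ has $k$ labels below $w_t$, so $f_t$ is lighter than $e_t$. If $w_t<z_t$, it has only $k-1$ labels not exceeding $w_t$, so $f_t$ is heavier.

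The edge $e_t$ is deleted before $f_t$ if and only if some cluster contains $v_t$ and $u_{t+1}$ but not $u_t$. The answer is YES precisely when this holds for all $t>g$.

For $k$-max we use $\rho+1$ in (ii), since the tree edge no longer counts, and then negate all non-tree labels. The roles of lighter and heavier are exchanged. □

The same ideas apply to the median.

THEOREM 4. *The median linkage requires $\Omega(n^2\log n)$ time under each of the three strategies.*

Proof. For the global strategy take the tree and the private labels of Theorem 3, with $g=s$, $b=1$ and $|Q|=2s$. Each of the first $g$ rows carries $s$ input numbers and $s$ labels $M$. The last $g$ rows have labels $-M$. Between $u_1'$ and $Q$ there are $s+1$ labels $M$ and $s-1$ labels $-M$. Colour the points with two colours so that twins differ and $Q$ is split evenly. Every remaining pair gets $M$ if its colours agree and $-M$ otherwise.

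The colour rule alone would give the cut of a path edge equally many labels $M$ and $-M$, because one side of the cut is a union of twin pairs. The same is true of each row, of $\{u_1'\}\times Q$, and of the four private pairs. Hence the remaining pairs of the cut split evenly, and they do not influence the median.

In the cut of $e_{g+i}$ the labels $M$ thus outnumber the negative labels by $gs-2is+2$. Its median is the input number of rank $(gs+gs-2is+2)/2=(g-i)s+1$. Passing to $f_{g+i}$ replaces one $-M$ and one $M$ by two labels $z_{g+i}$, and we conclude as in Theorem 3.

For the local strategies let $T$ be a star centred at the hub. Take $\tau=\lfloor n/6\rfloor$ clocks and $\tau$ or $\tau+1$ watchers, so that the remaining points form a core of odd size $a$. For $t=1,\dots,\tau$ put $m_t=a+t-1$ in the agglomerative case and $m_t=n-t$ in the divisive case. The numbers $\lceil m_t/2\rceil$ fill an interval $\ell+1,\dots,\ell+g$, where $g=\Theta(n)$ and $\ell+g\le a-2$. Put $z_t=\lceil m_t/2\rceil-\ell$ and $s=1$.

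The clock $c_t$ has label $z_t$ to the core points other than the hub. Among the labels of a watcher to these points, $\ell-1$ equal $-M$ and $g$ are the numbers of its block. All remaining labels are $M$.

The agglomerative process forms the core first. The divisive process removes no core point while a clock is present, since core points have negative weight and clocks have positive weight. Suppose that $t-1$ clocks and no watchers have been absorbed, or removed. Every cut then has $m_t$ pairs. A clock $c_u$ has weight $z_u$, so the next clock has weight $z_t$; clocks with equal labels are interchangeable. A watcher has weight $x_{(z_t)}$.

Thus all clocks precede all watchers exactly on the YES instances of **DOM** in the agglomerative case, and of the mirror problem in the divisive case. Here $N=\Theta(n^2)$. □

The agglomerative bound does not depend on our choice of the lower median. Every value of $z_t$ occurs with $m_t$ odd, and at the other steps another convention can only make the watchers heavier.

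## IV. Implementations

We break ties between distances by a fixed order of the pairs, and construct $T$ in $O(n^2)$ time. Every tree edge is then the shortest pair of its cut.

THEOREM 5. *The local agglomerative $k$-max and $k$-min linkages run in $O(n^2\log(k+1))$ time, and the local agglomerative median linkage in $O(n^2\log n)$ time.*

Proof. A pair enters the cut of $e$ when $e$ becomes the only unused edge on its tree path. So every pair is inserted once, into one cut. After a merger the new pairs are listed directly from the neighbouring clusters. For each edge we keep the $k$ extreme distances of its cut in a heap, or the lower and upper halves of the cut in two heaps. The lightest edge is found by scanning. □

For the divisive strategies we root $T$, number the points in preorder, and tabulate the nearest common ancestors. The points below an edge $e$ form an interval $I_e$. The global cut of $e$ thus consists of two rectangles of the matrix.

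We count pairs in cuts by a standard device, cf. [11]. For a pair $p=xy$ with nearest common ancestor $v$, put $\chi_p=\mathbf 1_x+\mathbf 1_y-2\cdot\mathbf 1_v\in\mathbb Z^X$. The sum of $\chi_p$ over $I_e$ is $1$ if the path of $p$ uses $e$, and $0$ otherwise. For a set $F$ of pairs, the vector $\chi_F=\sum_{p\in F}\chi_p$ therefore gives the number of pairs of $F$ in every cut in $O(n)$ total time.

THEOREM 6. *For $k\le n^2$ the global $k$-max and $k$-min linkages run in $O(n^2\log(2+k/n))$ time.*

Proof. The two cases are symmetric, so consider $k$-min. We build a quadtree over the matrix and order it as a heap, in the manner of priority search trees [13]. The entries start at the leaves. Proceeding bottom-up, each node takes the smallest entry held by its children, and the vacancy is refilled recursively. The cost at a node is proportional to its height, which gives $O(n^2)$ in total.

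A rectangle overlaps $O(n)$ quadtree squares partially and contains $O(n)$ maximal squares. Its entries therefore form $O(n)$ heaps of degree four, some of them single entries. We join these by $O(n)$ dummy nodes with key $-\infty$. The $r$ smallest items of a heap of bounded degree can be selected in $O(r)$ time ([7]; [10, Theorem 3.4]). Hence the $k$ smallest entries of a rectangle are found in $O(n+k)$ time.

Put $\kappa=\lceil k/n\rceil$ and split $X$ into segments of $\kappa$ consecutive points. We group the edges $e$ by the segments $U,V$ containing the first and the last point of $I_e$. A group has at most $\kappa$ edges, since the first point determines $e$. The intervals are nested or disjoint, so the pairs $UV$ with $U\ne V$ form an outerplanar graph. Thus there are $O(n/\kappa)$ groups.

For a group, let $J$ be the set of points strictly between $U$ and $V$, and let $J'$ be the set of points before $U$ or after $V$. Every cut of the group consists of $J\times J'$ and of some pairs meeting $U\cup V$. We process the group as follows.

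1. Let $F$ consist of the $k$ shortest pairs of $J\times J'$ (all of them if there are fewer) and of all pairs meeting $U\cup V$. {$O(\kappa n)$ time and pairs; restricting the cuts to $F$ preserves their weights}
2. Split $F$ by length into $\kappa$ consecutive buckets of $O(n)$ pairs. {$O(\kappa n\log(\kappa+1))$ time by repeated linear-time selection}
3. For each bucket, count its pairs in all cuts. {$O(n)$ time per bucket}
4. For each edge of the group, locate the bucket containing its weight and select the weight there. {$O(n)$ time per edge}

Summing over the groups gives the bound. The hierarchy is obtained from the weights in $O(n^2)$ time. □

We turn to the local divisive strategy. A pair is *live* if its points belong to the same cluster. The cut of a surviving edge consists of the live pairs whose paths use it.

THEOREM 7. *The local divisive $k$-max, $k$-min and median linkages, and the global median linkage, run in $O(n^2\log n)$ time.*

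Proof. Sort the pairs and split them into at most $n$ buckets of at most $n$ consecutive pairs. Build a balanced binary tree over the buckets. Each node stores $\chi_F$, where $F$ is the set of live pairs below it. The construction takes $O(n^2\log n)$ time, and the death of a pair takes $O(\log n)$ time.

At each step the root gives the sizes of all cuts. It thereby gives the rank $r_e$, counted from below, which defines the weight of $e$. The maximum weight is the first pair $p$ such that every surviving edge $e$ has $r_e$ pairs up to $p$ in its cut. We find $p$ by descending the binary tree and then bisecting one bucket. This takes $O(\log n)$ tests of $O(n)$ time each. Any edge which fails the test just before $p$ is heaviest.

For the global strategy we proceed in the same way but never remove pairs. □

To get below $n^2\log n$ we must avoid sorting. We *mark* only $O(nk)$ pairs, and keep the unmarked live pairs in the following extension of Eppstein's quadtree [6].

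LEMMA 2. *For every integer $\lambda\ge1$, the set of all pairs can be stored in $O(n^2)$ time so that*

*(i) the shortest stored pair is found in $O(1)$ time, and the shortest stored pair in a given rectangle in $O(\log^2n+n/2^\lambda)$ time;*

*(ii) one pair is removed in $O(\lambda\log n)$ time;*

*(iii) the pairs separated by the successive divisions of a hierarchy are removed in $O(\lambda n^2)$ total time.*

*The same holds for longest pairs.*

Proof. Pad the matrix so that $n$ is a power of two. We store the minimum of every dyadic $2^i\times2^j$ rectangle with $|i-j|\le\lambda$. There are $O(n^2)$ of them. Each is computed from two smaller stored rectangles by halving a longest side. An entry lies in $O(\lambda\log n)$ of them, which gives (ii).

An arbitrary rectangle is a union of dyadic ones, at most four for each $(i,j)$. Each of these consists of $\max(1,2^{|i-j|-\lambda})$ stored ones. Since $\sum_{i,j\le\log_2 n}2^{|i-j|}=O(n)$, we obtain (i).

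Consider a division into $A$ and $B$, where $|A|\le|B|$. We list the dyadic intervals meeting these sets in $O(n)$ time. Then we recompute the stored rectangles meeting $A\times B$ or $B\times A$, in the order of increasing area. Their number is at most
$$2(2\lambda+1)\,|A|\sum_j\min(|B|,n/2^j)=O\big(\lambda|A||B|\log(2n/|B|)\big).$$
If $n/2^{h+1}<|B|\le n/2^h$, the divided cluster has at most $2n/2^h$ points. All such divisions together separate a given point from at most $2n/2^h$ others, so their products $|A||B|$ sum to at most $n^2/2^h$. Now (iii) follows from the convergence of $\sum_h(h+2)/2^h$. □

THEOREM 8. *For $k\le n$ the local divisive $k$-max linkage runs in $O(n^2+nk\log k)$ time.*

Proof. We use Lemma 2 with $\lambda=1$. Each edge has a counter of the marked pairs in its cut. Dynamic trees [14] allow us to add a constant along a path, and to find the maximum on a path, in $O(\log n)$ time. We repeat the following steps.

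1. Mark the longest unmarked live pair $p$ and increase the counters on its path.
2. If some counter has reached $k$, delete one such edge. Otherwise, if $p$ is a tree edge, delete $p$.
3. If an edge was deleted, remove the separated pairs, and decrease the counters along the paths of the marked ones.

Before Step 1, every surviving edge is unmarked and its counter is below $k$. Its weight is therefore attained by an unmarked pair and does not exceed $\sigma(p)$. An edge whose counter reaches $k$ has weight exactly $\sigma(p)$. So does $p$ if it is a tree edge, because its whole cut, of at most $k$ pairs, is then marked. Thus Step 2 deletes a heaviest edge. A deletion kills $p$ and restores the invariant.

Each division kills at most $k$ marked pairs, and every pair dies eventually. So at most $k(n-1)$ pairs are ever marked. The time is $O(n^2+nk\log n)$, which equals $O(n^2+nk\log k)$. □

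THEOREM 9. *The local divisive $k$-min linkage runs in $O(n^2\log(k+1))$ time.*

Proof. By Theorem 7 we may assume $k\le\sqrt n$. We use Lemma 2 with $\lambda=\lceil\log_2(k+1)\rceil$. For the set $F$ of marked live pairs we keep prefix sums of $\chi_F$ in two levels. A counter is then read in $O(1)$ time, and $F$ is changed by one pair in $O(\sqrt n)$ time. We repeat the following steps.

1. Compute the sizes $m_e$ of all cuts from the sizes of the subtrees. {$O(n)$ time}
2. For each surviving edge $e$, while its counter is below $\min(k,m_e)$, mark the shortest unmarked pair of its cut and call $e$ the *sponsor* of this pair.
3. Find the longest marked live pair $p$, delete its sponsor, and remove the separated pairs. {the marked pairs are kept in a search tree}

When a pair is marked, it is among the $k$ shortest in the cut of its sponsor. It remains so while it lives, since cuts only shrink. Hence the sponsor of $p$ has weight at least $\sigma(p)$. By Step 2 no weight exceeds $\sigma(p)$, so the deletion is correct.

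No marked pair in the deleted cut is longer than $p$, so there are at most $k$ of them. Again at most $k(n-1)$ pairs are ever marked. Each costs $O(\log^2n+n/k+\sqrt n)$ time, which gives $O(n^2)$ in total. The divisions cost $O(\lambda n^2)$. □

## V. Concluding remarks

Lemma 2 also improves the $O(n^2\log n)$ bound for the local divisive midrange linkage [12, Theorem 9] to the optimal $O(n^2)$. Let $u(x,y)$ be the length of the longest edge on the tree path from $x$ to $y$. The maximum midrange weight equals the maximum of $\sigma+u$ over the live pairs. It is attained by the longest edge on the path of a maximizing pair. So it suffices to store the matrix $\sigma+u$ with $\lambda=1$.

The shift $9M$ in Section II may be replaced by any larger constant. A metric sufficiently close to that of a regular simplex is Euclidean. Hence all our lower bounds hold for distance matrices of $n$ points in $\mathbb R^{n-1}$. They say nothing about instances in the plane, nor about algorithms which exploit the bits of integer distances.

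One entry of the table remains open. For the local divisive $k$-min linkage, Theorems 2 and 9 agree when $k$ is bounded and when $k=\Theta(n)$, but not in between. The marking procedure of Theorem 9 uses only $O(nk)$ pairs. We do not know whether they can be found in $O(n^2+nk\log k)$ time.
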